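\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,dsfont}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\sat}{sat}
\newcommand{\one}{\mathds{1}}
\newcommand{\Etot}{\mathcal{E}_{\mathrm{tot}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{\LARGE\bf A short proof of the graphic condition for load balancing in distribution networks with flow constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a distribution network on a weakly connected directed graph, in which each vertex stores material and the flow on each edge is set by a saturated proportional-integral controller with unit gains. The stored energy is a $C^2$ function with positive definite Hessian that admits at least one balanced state. Wei and van der Schaft showed that all trajectories converge to the set of balanced equilibria if and only if some feasible circulation lies strictly within its bounds along a spanning tree. In this paper we give a short, self-contained proof of their theorem. For necessity we obtain the circulation by averaging the flow along one trajectory, which replaces their graph contraction algorithm. For sufficiency we centre their Lyapunov function at the circulation, which makes all of its terms nonnegative. The proof applies directly to arbitrary compact constraint intervals, including single points.
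\end{abstract}

\section{INTRODUCTION}

A distribution network moves material between storage sites through links of limited capacity. Its standard model is a directed graph, with a storage variable on each vertex and a flow, confined to an interval, on each edge. Load balancing asks that controllers on the edges bring the storage levels, or more generally the associated potentials, to a common value.

Wei and van der Schaft treated this problem for saturated proportional-integral (PI) controllers in a series of papers. In \cite{wei2013}, they considered constraint intervals with a common interior point. In \cite{weicycle}, they settled the case of a cycle and gave a sufficient condition for general graphs. In \cite[Theorem 8]{weigraphic}, they found the exact criterion, called the interior point condition. Related interiority conditions govern stabilization by state feedback \cite{blanchini2000,bauso2013}, and long-run average flows are studied in that setting in \cite{bauso2006}. In \cite{scholten}, sufficient conditions for convergence are obtained for a network with additional inputs at the vertices, when all steady-state flows are strictly unsaturated.

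Our aim is a simpler proof of the criterion. The only earlier proof of the full equivalence that we know is the original one. It first splits and reorients edges and decomposes a circulation into positive circuits. Sufficiency then rests on a three-part lemma about a Lyapunov function, followed by an edge-by-edge study of the invariant set. Necessity rests on an algorithm that repeatedly modifies a circulation and contracts the graph, until a clustered solution can be constructed.

Here necessity comes from a round trip. Leave a balanced state by running the midpoint of the constraints for one unit of time, and let the controller bring the storage back. Up to a small correction, the mean flow over the trip is the required circulation. For sufficiency we keep the Lyapunov function of \cite{weicycle,weigraphic}, but centre it at the circulation. Centring at a steady state is a standard device \cite{jaya,burger}, used with saturated flows in \cite{scholten}. In the present problem it reduces both boundedness and the study of the invariant set to a few lines.

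Section II fixes notation and recalls the two textbook facts that we use. Section III describes the model. Section IV contains the proof. Section V deduces the result of \cite{weigraphic} on steering to a prescribed state, and Section VI concludes.

\section{Preliminaries and notations}

Throughout, $\mathcal{G}$ is a directed graph with $n$ vertices, $m$ edges and no self-loops. It is \emph{weakly connected}, that is, connected when directions are ignored. The column $b_i$ of its \emph{incidence matrix} $B$ has entry $1$ at the head of edge $i$, entry $-1$ at its tail, and zeros elsewhere. With $\one$ the vector of ones, we have $\ker B^T=\spa\one$ and $\im B=\one^\perp$. Elements of $\ker B$ are \emph{circulations}.

Spanning trees are taken without regard to direction and are identified with their sets of edges. The first fact that we need is the following \cite{bollobas}: \emph{for a spanning tree $\mathcal{T}$, the columns $b_i$, $i\in\mathcal{T}$, form a basis of $\im B$.} Indeed, there are $n-1$ of them, and every column of $B$ is a signed sum of them along a path in the tree.

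The second fact is LaSalle's invariance principle \cite[Section 4.2]{khalil}. \emph{Consider a locally Lipschitz vector field on a Euclidean space and a $C^1$ function $V$ with $\dot V\le0$. Every trajectory that is bounded for $t\ge0$ converges to a compact invariant set on which $\dot V=0$.} Convergence to a set always means that the distance to it tends to zero.

\noindent{\bf Notation}: Given real bounds $u_i^-\le u_i^+$, we write
\[
\mathcal{U}=\prod_{i=1}^m[u_i^-,u_i^+],\quad
\sat_i(s)=\min\{u_i^+,\max\{u_i^-,s\}\}.
\]
For $w\in\mathbb{R}^m$, the vector $\sat(w)\in\mathcal{U}$ has entries $\sat_i(w_i)$. The gradient and Hessian of $H$ are denoted by $\nabla H$ and $\nabla^2H$.

\section{The network model with constrained flows}

Let $x\in\mathbb{R}^n$ be the storage, $H(x)$ the stored energy, and $x_c\in\mathbb{R}^m$ the controller state. The closed-loop system of \cite{weigraphic} is
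\begin{equation}\label{sys}
\begin{aligned}
\dot x&=Bu, &\qquad u&=\sat(-y-x_c),\\
\dot x_c&=y, & y&=B^T\nabla H(x).
\end{aligned}
\end{equation}
As observed there, this form also covers constant in/outflows with zero sum. They add a term $B\eta$ to $\dot x$, which disappears when $\mathcal{U}$ is replaced by $\mathcal{U}+\eta$ and $x_c$ by $x_c-\eta$.

A state $x$ is \emph{balanced} if $\nabla H(x)\in\spa\one$, or equivalently $y=0$. The set of equilibria of (\ref{sys}) is
\begin{equation}
\Etot=\{(x,x_c)\mid \nabla H(x)\in\spa\one,\ B\sat(-x_c)=0\}.
\end{equation}

\begin{assumption}\label{ass}
The function $H$ is $C^2$, its Hessian is positive definite everywhere, and there is a balanced state $x^*$.
\end{assumption}

\begin{remark}
The condition on the Hessian is the standing hypothesis of \cite{weigraphic}. The existence of $x^*$ is tacit there: the proof of its Lemma 7 takes $H$ to be radially unbounded, and then $H$ has a minimizer, which is balanced. It cannot be omitted, since without it $\Etot$ is empty whatever the constraints are. This happens for $H=e^{x_1}+e^{-x_2}$.
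\end{remark}

Subtracting a function $\alpha\one^Tx+\beta$ from $H$ leaves (\ref{sys}) unchanged. We may therefore take $H(x^*)=0$ and $\nabla H(x^*)=0$, so that $H>0$ away from $x^*$. For $\|x-x^*\|\ge\rho>0$, convexity gives
\begin{equation}\label{growth}
H(x)\ge\frac{\|x-x^*\|}{\rho}\min_{\|\xi-x^*\|=\rho}H(\xi).
\end{equation}
Thus $H$ has bounded sublevel sets, and $H(x)\to0$ forces $x\to x^*$.

The vector field of (\ref{sys}) is locally Lipschitz. Solutions exist for all $t\ge0$, because $\dot x$ is bounded and $\dot x_c$ is a continuous function of $x$. The total storage $\one^Tx$ is conserved.

\section{The convergence condition and its proof}

\begin{definition}[\cite{weigraphic}]
The network satisfies the \emph{interior point condition} if there are $z\in\mathcal{U}$ and a spanning tree $\mathcal{T}$ such that
\begin{equation}\label{ipc}
Bz=0,\qquad u_i^-<z_i<u_i^+\quad\text{for all } i\in\mathcal{T}.
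\end{equation}
\end{definition}

We first identify the limit of the storage.

\begin{lemma}\label{limit}
Under Assumption \ref{ass}, if a trajectory of (\ref{sys}) with $\one^Tx(0)=\one^Tx^*$ converges to $\Etot$, then $x(t)\to x^*$.
\end{lemma}

\begin{proof}
Choose $e(t)\to0$ such that $x(t)+e(t)$ is balanced. Since $\one^T(x^*-x)=0$, the gradient $\nabla H(x+e)$ is orthogonal to $x^*-x$. Convexity then gives $H(x+e)\le H(x^*+e)\to0$. By (\ref{growth}), $x+e\to x^*$.
\end{proof}

We can now prove the theorem of Wei and van der Schaft. Their normalization $u_i^-\ge0$, $u_i^+>0$ is not needed.

\begin{theorem}\label{main}
Consider system (\ref{sys}) on a weakly connected graph, with arbitrary real bounds $u_i^-\le u_i^+$ and with $H$ satisfying Assumption \ref{ass}. Every trajectory converges to $\Etot$ if and only if the interior point condition holds.
\end{theorem}

\begin{proof}
{\it Sufficiency:} Take $z$ and $\mathcal{T}$ as in (\ref{ipc}). Put $w=-y-x_c$, so that $u=\sat(w)$, and define the $C^1$ function
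\begin{equation}\label{V}
V(x,x_c)=H(x)+\sum_{i=1}^m\int_{z_i}^{w_i}\big(\sat_i(s)-z_i\big)\,ds .
\end{equation}
Each integral is nonnegative, because $\sat_i$ is nondecreasing and $\sat_i(z_i)=z_i$. For $i\in\mathcal{T}$ it tends to infinity with $|w_i|$, because $u_i^-<z_i<u_i^+$. From $\dot x=B(u-z)$ and $\dot w=-y-B^T\nabla^2H(x)\dot x$ we get
\begin{equation}\label{dV}
\dot V=(u-z)^T(y+\dot w)=-\dot x^T\nabla^2H(x)\,\dot x\le0 .
\end{equation}

Along a trajectory every term of (\ref{V}) is therefore bounded. Hence $x$ and $y$ are bounded, and so are $w_i$ and $x_{c,i}$ for $i\in\mathcal{T}$. For any other edge $j$, write $b_j=\sum_{i\in\mathcal{T}}\lambda_ib_i$. Then $x_{c,j}-\sum_{i\in\mathcal{T}}\lambda_ix_{c,i}$ has derivative zero, so $x_{c,j}$ is bounded too.

By LaSalle's principle and (\ref{dV}), the trajectory converges to a compact invariant set $\Omega$ on which $\dot x=0$. Along a solution in $\Omega$, the vector $\dot x_c=B^T\nabla H(x)$ is thus constant, and it is zero because $\Omega$ is bounded. So $\Omega$ consists of equilibria, that is, $\Omega\subseteq\Etot$.

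{\it Necessity:} Suppose that every trajectory converges to $\Etot$. By Lemma \ref{limit},
\begin{equation}\label{return}
x(t)\to x^*\quad\text{whenever}\quad\one^Tx(0)=\one^Tx^*.
\end{equation}

The edges with $u_i^-<u_i^+$ contain a spanning tree $\mathcal{T}$. Otherwise the vertices split into two nonempty sets joined only by edges with fixed flow. The total storage in either set is then affine in $t$, so it converges only if it is constant. The initial state obtained from $x^*$ by moving one unit between the two sets would violate (\ref{return}).

Let $c=\frac12(u^-+u^+)$ and take a trajectory with $x(0)=x^*+Bc$. Its mean flow $\bar u(t)=\frac1t\int_0^tu(s)\,ds$ lies in $\mathcal{U}$, and
\[
x(t)-x^*=B\big(c+t\bar u(t)\big).
\]
Expanding in the basis given by $\mathcal{T}$, we also have $x(t)-x^*=Br(t)$, where $r(t)$ vanishes outside $\mathcal{T}$. By (\ref{return}), $r(t)\to0$. Fix $t>0$ so large that $u_i^-<c_i-r_i(t)<u_i^+$ for all $i\in\mathcal{T}$, and put
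\begin{equation}\label{z}
z=\frac{1}{1+t}\big(c-r(t)\big)+\frac{t}{1+t}\,\bar u(t).
\end{equation}
The two expressions for $x(t)-x^*$ give $Bz=0$. Moreover, $z$ is a convex combination, with positive weights, of two points of $\mathcal{U}$, and the first is strictly within the bounds on $\mathcal{T}$. Hence $z\in\mathcal{U}$ and (\ref{ipc}) holds.
\end{proof}

\begin{remark}
The Lyapunov function of \cite{weigraphic} is $H(x)+\sum_i\int_0^{w_i}\sat_i(s)\,ds$, whose individual terms can be unbounded below. Up to a constant, (\ref{V}) is this function minus $z^Tw$. The dissipation formula in (\ref{dV}) and the conservation of $z^Tw$ both appear in \cite{weigraphic}. Putting the conserved quantity into $V$ removes the need to track the edges on which $w_i$ might diverge.
\end{remark}

\begin{remark}
If $u_i^-<u_i^+$ on every edge, any spanning tree serves in the necessity proof. In that case, convergence to $\Etot$ of a single trajectory with $x(0)=x^*+Bc$ already implies convergence of all trajectories.
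\end{remark}

\section{Steering to a prescribed storage state}

The same proof gives the set-point result of \cite[Section V]{weigraphic} for constrained flows.

\begin{corollary}
Let the graph be weakly connected, and let $H$ be $C^2$, with positive definite Hessian everywhere and with its minimum at the origin. Given a target $x^*\in\mathbb{R}^n$, use $y=B^T\nabla H(x-x^*)$ in (\ref{sys}). Then $x(t)\to x^*$ for every initial condition with $\one^Tx(0)=\one^Tx^*$ if and only if the interior point condition holds. In that case $x_c(t)$ converges to $\{x_c\mid B\sat(-x_c)=0\}$.
\end{corollary}

\begin{proof}
The function $H(\,\cdot-x^*)$ satisfies Assumption \ref{ass} with balanced state $x^*$. Sufficiency and the last assertion follow from Theorem \ref{main} and Lemma \ref{limit}. Conversely, the stated convergence is (\ref{return}), from which we derived (\ref{ipc}).
\end{proof}

\section{CONCLUSIONS}

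Under Assumption \ref{ass}, we have reproved that the interior point condition characterizes load balancing for system (\ref{sys}) on a weakly connected graph. Sufficiency follows from the centred function (\ref{V}), and necessity from the average (\ref{z}). Beyond connectedness, the graph enters only through the basis given by a spanning tree.

The passage from (\ref{return}) to (\ref{ipc}) uses nothing about the controller except $u(t)\in\mathcal{U}$. Hence, when the condition fails, no other controller that respects the constraints can achieve (\ref{return}) either. Our argument gives no rate of convergence, and it does not address time-varying in/outflows, for which see \cite{depersis}.

\end{document}
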